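\documentclass[a4paper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}
\DontPrintSemicolon

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Retr}{Retr}
\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\inner}[2]{\langle #1,#2\rangle}

\title{A Riemannian Inertial Gradient Method with Dilation Restart\\
and Optimal Curvature-Free $O(\eps^{-5/3})$ Complexity}
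\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We present \emph{RIG-DR}, a deterministic inertial gradient method for nonconvex
optimization on an arbitrary complete Riemannian manifold. When convexity fails along a
piece of its trajectory, the method replays that piece with all steps magnified, once with
each sign, and restarts from the best point found. If the gradient is $L$-Lipschitz and the
third covariant derivative is $L_3$-Lipschitz, RIG-DR finds an $\eps$-stationary point with
$O(\Delta L^{1/2}L_3^{1/6}\eps^{-5/3})$ function and gradient evaluations as $\eps\to0$,
where $\Delta$ is the initial gap. The bound involves no curvature, injectivity radius,
dimension or logarithmic factor, and it is optimal up to an absolute constant. The method
needs neither the smoothness constants nor $\eps$. The same run attains $O(\eps^{-7/4})$
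under a Lipschitz Hessian and $O(\eps^{-2})$ under a Lipschitz gradient alone. Under the
Polyak--\L ojasiewicz condition it converges linearly, and higher smoothness gives the
accelerated linear rate up to an explicit additive cost. On compact manifolds the rate
$O(\eps^{-5/3})$ holds for every smooth retraction and isometric vector transport.
\end{abstract}

\section{Introduction}

Eigenvalue computations, subspace estimation and covariance fitting can all be posed as the
minimization of a smooth function $f$ on a Riemannian manifold $\M$ \cite{absil}. Such
problems are usually nonconvex. A standard measure of a first-order method is therefore the
number of evaluations it needs to find an \emph{$\eps$-stationary point}, that is, a point
$x$ with $\norm{\grad f(x)}\le\eps$.

If the gradient is $L$-Lipschitz and the initial gap is $\Delta$, Riemannian gradient
descent needs $O(\Delta L\eps^{-2})$ evaluations, whatever the curvature of $\M$
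\cite{bac}. Jolaoso, Ndlovu and Aphane \cite{jna} recently combined inertia, an
AdaGrad-type step-size and momentum restart in a method called RIAG-R. Their main
complexity result \cite[Theorem~3.5]{jna} is again $O(\eps^{-2})$, and it assumes that the
step-sizes stay below $1/L$ and away from zero. Under the Polyak--\L ojasiewicz (PL)
condition they obtain geometric decay up to a residual caused by inertia
\cite[Proposition~3.7]{jna}. These guarantees show no gain from momentum.

In Euclidean space momentum does give a gain when $f$ is smoother. The exponent $2$ drops
to $7/4$ for a Lipschitz Hessian and to $5/3$ for a Lipschitz third derivative
\cite{guilty}, and further smoothness does not lower it \cite{zhou}. The proof of the
exponent $5/3$ joins two distant iterates by a segment and extends that segment in both
directions. On a manifold, the geodesic joining two iterates differs from the sum of the
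intervening steps by an amount that depends on curvature. Pulling $f$ back to one tangent
space does not avoid this, because the derivatives of $f\circ\exp_x$ involve the curvature
tensor and its derivatives. We are led to ask:
\begin{quote}
\emph{Can an adaptive inertial method with restart attain the optimal Euclidean complexity
$O(\eps^{-5/3})$ on every complete manifold, with constants that do not depend on the
manifold?}
\end{quote}

We show that it can, by means of RIG-DR (Riemannian Inertial Gradient with Dilation
Restart). The method records its steps in a parallel frame and never joins two distant
iterates by a geodesic. Suppose that all steps of a recorded path are multiplied by a real
number $s$ and the path is run again. The value of $f$ at the new endpoint is close to a
cubic polynomial in $s$, with an error controlled by $f$ alone. A failure of convexity along
the path thus becomes a statement about one real variable, and two more function values turn
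it into descent.

\subsection{Relation to existing first-order methods}

The closest Riemannian result is due to Criscitiello and Boumal \cite[Theorem~1.3]{cb}. For
an $L_2$-Lipschitz Hessian they obtain
\[
O\bigl(\Delta L^{1/2}(L_2+L\sqrt K)^{1/4}\eps^{-7/4}\log^6(1/\eps)\bigr),
\]
provided that the sectional curvatures lie in $[-K,K]$, the covariant derivative of the
curvature tensor is bounded, and $\eps$ is below a threshold set by these bounds. They ask
whether the dependence on curvature is unavoidable. They also treat second-order critical
points, which we do not. The recent adaptive and momentum methods of \cite{bento,leggio}
have complexity $O(\eps^{-2})$ on nonconvex problems.

In Euclidean space, Carmon, Duchi, Hinder and Sidford \cite{guilty} proved the bounds
$O(\eps^{-7/4}\log(1/\eps))$ and $O(\eps^{-5/3}\log(1/\eps))$. Li and Lin \cite{lilin}
removed the first logarithm, and Marumo and Takeda \cite{mt} did so without knowledge of the
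constants. Xiong, Jerad and Cartis \cite{xjc} obtained the second bound without knowledge of
the constants, but kept its logarithm. Lower bounds of order $\eps^{-5/3}$ are proved in
\cite{zhou} for deterministic methods and in \cite{zss,zhang} for randomized ones. The
remaining logarithmic gap is pointed out in \cite{zhang}. Under the PL condition, a local
accelerated rate for the heavy ball method is proved in \cite{kw}. Acceleration by restart
under growth conditions is well understood for convex functions \cite{rda}.

Several of our ingredients are borrowed. Running a convex method until convexity visibly
fails, and then trying two opposite steps to neutralize the cubic term, is the idea of
\cite{guilty}. Our decreasing momentum, and the use of the last iterate as reference point
in Lemma~\ref{lem:convex}, adapt OGM-G \cite{kf} and FISTA-G \cite{lpr}; see \cite{ztsc} for
another variant with rational coefficients. Restarting from the best point, also when the
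step-size proves too large, follows \cite{mt}. Describing a path in a parallel frame is
Cartan's development \cite{kn}, and Lemma~\ref{lem:expansion} is a truncated Chen--Fliess
expansion \cite{chen,fliess}. The main new step is to dilate a whole developed path in place
of a segment.

\subsection{Main contributions}

\begin{enumerate}[leftmargin=2em,itemsep=3pt]
\item \textbf{Optimal complexity on every complete manifold.}
Theorem~\ref{thm:main} gives the rates $\eps^{-2}$, $\eps^{-7/4}$ and $\eps^{-5/3}$ for a
single method, with explicit absolute constants, for any initial step-size and any $\eps$.
For first-order critical points this answers the question of \cite{cb}, and under
third-order smoothness it lowers their exponent. On $\R^d$ it removes the logarithm from the
bounds of \cite{guilty,xjc}.

\item \textbf{Acceleration under \L ojasiewicz conditions.}
Suppose that $f-\inf f\le\Lambda\norm{\grad f}^\beta$ and the third derivative is Lipschitz.
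For $4/3\le\beta<2$ the same method needs $O(\eps^{\beta/2-1})$ evaluations, the square root
of the usual bound for gradient descent. In the PL case $\beta=2$ it converges linearly with
no residual, and the coefficient of $\log(1/\eps)$ is of the order of the square root of the
condition number (Corollary~\ref{cor:pl}).

\item \textbf{General retractions.}
On a compact manifold, $O(\eps^{-5/3})$ holds for every $C^4$ objective, every smooth
retraction and every smooth isometric vector transport (Theorem~\ref{thm:retraction}).
\end{enumerate}
These are results about a new method, not about RIAG-R. Unlike RIAG-R, it uses function
values and transports a frame.

Section~\ref{sec:prelim} proves the two geometric lemmas. Section~\ref{sec:algorithm} states
and analyses the method, Section~\ref{sec:retraction} treats retractions, and
Section~\ref{sec:conclusion} concludes.

\section{Riemannian Geometry Preliminaries}\label{sec:prelim}

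Throughout, $\M$ is a connected complete Riemannian manifold with Levi-Civita connection
$\nabla$, and $E=\R^{\dim\M}$ carries the standard inner product. Covariant derivatives are
ordered so that $\nabla^{j+1}f[u,v_1,\dots,v_j]=(\nabla_u\nabla^jf)[v_1,\dots,v_j]$. The
norm of a multilinear form is the supremum of its absolute value on unit vectors.

\begin{definition}\label{def:lip}
Let $f\in C^q(\M)$. We call $\nabla^qf$ \emph{$L_q$-Lipschitz} if
\[
\norm{\mathcal P^*\nabla^qf(y)-\nabla^qf(x)}\le L_q\dist(x,y)
\]
whenever $\mathcal P$ is parallel transport along a minimizing geodesic from $x$ to $y$.
\end{definition}

For $q=1$ and $q=2$ these are the Lipschitz gradient and Lipschitz Hessian conditions of
\cite{jna,cb}. By subdivision, the inequality extends to any piecewise geodesic, with its
length in place of $\dist(x,y)$.

\begin{definition}[Framed points]
A \emph{framed point} is a pair $z=(x,U)$, where $x\in\M$ and $U:E\to T_x\M$ is a linear
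isometry. We write $f(z)=f(x)$ and $g(z)=U^{-1}\grad f(x)\in E$. For $v\in E$ we set
\[
z\oplus v=\bigl(\exp_x(Uv),\,\mathcal PU\bigr),
\]
where $\mathcal P$ is parallel transport along $t\mapsto\exp_x(tUv)$, $0\le t\le1$.
\end{definition}

Running a geodesic backwards shows that
\begin{equation}\label{eq:reverse}
(z\oplus v)\oplus(-v)=z.
\end{equation}

\begin{definition}[Paths and dilations]
A \emph{path} is a finite sequence $P=(v_1,\dots,v_n)$ in $E$. Its length is
$\ell(P)=\sum_i\norm{v_i}$, its sum is $\Sigma P=\sum_iv_i$, and its \emph{dilation} by
$s\in\R$ is $sP=(sv_1,\dots,sv_n)$. We put $z\oplus P=(\cdots(z\oplus v_1)\cdots)\oplus v_n$
and define the \emph{convexity defect}
\[
B(z,P)=f(z\oplus P)-f(z)-\inner{g(z)}{\Sigma P}.
\]
\end{definition}

The curve $s\mapsto z\oplus sP$ is in general not a geodesic, and we have no bound on its
speed or acceleration. Nevertheless $f$ is nearly polynomial along it.

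\begin{lemma}[Expansion along dilations]\label{lem:expansion}
Let $q\ge1$ and let $\nabla^qf$ be $L_q$-Lipschitz. For every framed point $z$ and path $P$
there is a polynomial $\pi$ of degree at most $q$, with $\pi(0)=f(z)$ and
$\pi'(0)=\inner{g(z)}{\Sigma P}$, such that
\begin{equation}\label{eq:expansion}
|f(z\oplus sP)-\pi(s)|\le\frac{L_q}{(q+1)!}\bigl(|s|\,\ell(P)\bigr)^{q+1}
\qquad\text{for all }s\in\R.
\end{equation}
\end{lemma}

\begin{proof}
Discard zero steps and put $\ell=\ell(P)$. Divide $[0,\ell]$ into consecutive intervals of
lengths $\norm{v_i}$, and let $u(t)=v_i/\norm{v_i}$ on the $i$th interval. Fix $s$. Let
$(c(t),U(t))$ be the piecewise geodesic with parallel frame that starts at $z$ and satisfies
$c'(t)=sU(t)u(t)$. It ends at $z\oplus sP$.

Let $T_j(t)$ be the $j$-linear form on $E$ that represents $\nabla^jf(c(t))$ in the frame
$U(t)$. The frame is parallel, so $T_j'(t)=s\,T_{j+1}(t)[u(t),\cdot\,]$ for $j<q$ away from
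the break points. Integrating $q$ times gives
\begin{align*}
f(z\oplus sP)=f(z)&+\sum_{j=1}^{q-1}s^j\int_{0<t_1<\dots<t_j<\ell}
T_j(0)[u(t_1),\dots,u(t_j)]\,dt\\
&+s^q\int_{0<t_1<\dots<t_q<\ell}T_q(t_1)[u(t_1),\dots,u(t_q)]\,dt.
\end{align*}
Define $\pi(s)$ by replacing $T_q(t_1)$ with $T_q(0)$. Neither $u$ nor the forms $T_j(0)$
depend on $s$, so $\pi$ is a polynomial of degree at most $q$. Its linear coefficient is
$\inner{g(z)}{\int_0^\ell u}=\inner{g(z)}{\Sigma P}$. Finally,
$\norm{T_q(t_1)-T_q(0)}\le L_q|s|t_1$, and the integral of $t_1$ over the last simplex is
$\ell^{q+1}/(q+1)!$.
\end{proof}

The case $q=1$, $P=(v)$, $s=1$ gives the usual descent inequality
\begin{equation}\label{eq:descent}
f(z\oplus v)\le f(z)+\inner{g(z)}{v}+\tfrac12L_1\norm v^2.
\end{equation}

\begin{lemma}[Dilation lemma]\label{lem:dilation}
Let $q\in\{1,2,3\}$ and let $\nabla^qf$ be $L_q$-Lipschitz. For all $z$, $P$ and $R\ge1$,
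\[
\min\bigl\{f(z\oplus RP),\,f(z\oplus(-R)P)\bigr\}
\le f(z\oplus P)+(R^2-1)B(z,P)+L_q\bigl(R\,\ell(P)\bigr)^{q+1}.
\]
\end{lemma}

\begin{proof}
Let $\pi$ be as in Lemma~\ref{lem:expansion}, and let $\theta_\pm=(1\pm1/R)/2\ge0$. For
$j=0,1,2,3$, the number $\theta_+R^j+\theta_-(-R)^j$ equals $1,1,R^2,R^2$, respectively.
Since $\deg\pi\le3$,
\[
\theta_+\pi(R)+\theta_-\pi(-R)=\pi(0)+\pi'(0)+R^2\bigl(\pi(1)-\pi(0)-\pi'(0)\bigr).
\]
Here $\pi(0)+\pi'(0)=f(z\oplus P)-B(z,P)$. Use \eqref{eq:expansion} at $s=\pm R$ and at
$s=1$ to get
\[
\theta_+f(z\oplus RP)+\theta_-f(z\oplus(-R)P)
\le f(z\oplus P)+(R^2-1)B(z,P)+\frac{L_q\,\ell(P)^{q+1}}{(q+1)!}\,(R^{q+1}+R^2).
\]
The claim follows because $R^2\le R^{q+1}$ and $(q+1)!\ge2$.
\end{proof}

\section{The RIG-DR Algorithm}\label{sec:algorithm}

We seek approximate stationary points of $f\in C^1(\M)$ under the same two assumptions as
\cite{jna}. Any further smoothness is stated where it is used.

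\begin{assumption}[Lipschitz gradient]\label{ass:lip}
$\nabla f$ is $L$-Lipschitz for some $L>0$. We write $L_1=L$.
\end{assumption}

\begin{assumption}[Lower bound]\label{ass:low}
$f_*:=\inf_\M f>-\infty$.
\end{assumption}

\subsection{Algorithm Description}

The method runs in epochs. An epoch has a starting framed point $z$, a step-size $\alpha$
and a horizon $N$. Put
\[
\tau=\alpha N^2,\qquad \gamma=\frac1{16\tau},\qquad m_k=N-k,\qquad
\mu_k=\frac{m_k}{m_k+3}.
\]
Starting from $x_0=z$ and $d_0=0$, the epoch computes, for $k=0,\dots,N-1$,
\begin{equation}\label{eq:iteration}
w_k=x_k\oplus\mu_kd_k,\qquad g_k=g(w_k),\qquad
x_{k+1}=w_k\oplus(-\alpha\mu_kg_k),\qquad d_{k+1}=\mu_k(d_k-\alpha g_k).
\end{equation}
The path followed from $w_k$ to $x_N$ is
\[
P_k=(-\alpha\mu_kg_k,\ \mu_{k+1}d_{k+1},\ -\alpha\mu_{k+1}g_{k+1},\ \dots,\
\mu_{N-1}d_{N-1},\ -\alpha\mu_{N-1}g_{N-1}).
\]
The epoch checks one descent test and two convexity tests:
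\begin{align}
f(x_{k+1})&\le f(w_k)-\alpha\mu_k(1-\mu_k/2)\norm{g_k}^2,\tag{T1}\label{T1}\\
a_k:=f(x_k)-f(w_k)+\mu_k\inner{g_k}{d_k}&\ge-\gamma\norm{\mu_kd_k}^2,\tag{T2}\label{T2}\\
b_k:=f(x_N)-f(w_k)-\inner{g_k}{\Sigma P_k}&\ge-\gamma\,\ell(P_k)^2.\tag{T3}\label{T3}
\end{align}
We have $b_k=B(w_k,P_k)$, and \eqref{eq:reverse} gives $a_k=B(w_k,(-\mu_kd_k))$. A failed
convexity test therefore yields a \emph{witness}: a pair $(w,P)$ with
$B(w,P)<-\gamma\,\ell(P)^2$. This inequality forces $\ell(P)>0$. In the algorithms below,
$\sigma$ is the smallest gradient norm observed so far.

\medskip
\begin{algorithm}[H]
\caption{$\mathrm{Epoch}(z,\alpha,N,\sigma)$}\label{alg:epoch}
\For{$k=0,\dots,N-1$}{
 compute \eqref{eq:iteration}, $f(w_k)$ and $f(x_{k+1})$, and set
 $\sigma\leftarrow\min\{\sigma,\norm{g_k}\}$\;
 \lIf{\eqref{T1} fails}{declare the epoch \emph{rejected} and leave the loop}
 \lIf{\eqref{T2} fails}{take the witness $(w_k,(-\mu_kd_k))$ and leave the loop}
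}
\If{no test has failed so far and \eqref{T3} fails for some $k$}{
 take the witness $(w_k,P_k)$ for the first such $k$\;}
\If{there is a witness $(w,P)$ and $\ell(P)\le\tau\sigma$}{
 evaluate $f$ at $w\oplus RP$ and at $w\oplus(-R)P$, where $R=\tau\sigma/\ell(P)$\;}
let $z^+$ have the least value of $f$ among $z$ and all framed points evaluated above\;
\Return{$(z^+,\sigma)$}
\end{algorithm}

\medskip
\begin{algorithm}[H]
\caption{RIG-DR: Riemannian Inertial Gradient with Dilation Restart}\label{alg:main}
\KwIn{a framed point $z_1$ and any $\eta>0$}
$\alpha_1\leftarrow\eta$,\quad $N_1\leftarrow1$,\quad $\sigma_0\leftarrow\norm{g(z_1)}$\;
\For{$j=1,2,\dots$}{
 $(z_{j+1},\sigma_j)\leftarrow\mathrm{Epoch}(z_j,\alpha_j,N_j,\sigma_{j-1})$\;
 $\tau_j\leftarrow\alpha_jN_j^2$,\quad $D_j\leftarrow f(z_j)-f(z_{j+1})$\;
 $(\alpha_{j+1},N_{j+1})\leftarrow
 \begin{cases}
 (\alpha_j/2,\ 1)&\text{if the epoch was rejected,}\\
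 (\alpha_j,\ N_j/2)&\text{else if }D_j<\tau_j\sigma_j^2/128
   \text{ (an \emph{unsuccessful} epoch),}\\
 (\alpha_j,\ N_j)&\text{else if }\sigma_j\le\sigma_{j-1}/2\text{ (a \emph{fast} epoch),}\\
 (\alpha_j,\ 2N_j)&\text{otherwise (a \emph{growing} epoch).}
 \end{cases}$\;
}
\KwOut{after any epoch $j$, a point at which the gradient norm $\sigma_j$ was observed}
\end{algorithm}
\medskip

If epoch $j$ is not rejected, then \eqref{T1} holds at $k=0$, where $w_0=z_j$ and
$\mu_0\ge1/4$. Hence
\begin{equation}\label{eq:first}
D_j\ge\tfrac7{32}\,\alpha_j\norm{g(z_j)}^2.
\end{equation}
In particular an epoch with $N_j=1$ is never unsuccessful, so all horizons lie in
$\{1,2,4,\dots\}$. By \eqref{eq:descent}, an epoch with $\alpha_j\le1/L$ is never rejected.
Consequently, with $\bar L:=\max\{2L,1/\eta\}$,
\begin{equation}\label{eq:alpha}
\alpha_j\ge1/\bar L\ \text{ for all }j,\qquad
\text{and at most }\log_2(\eta\bar L)\text{ epochs are rejected.}
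\end{equation}

\begin{remark}[Interpretation and cost]\label{rem:cost}
\leavevmode
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item A fast or growing epoch decreases $f$ by at least $\tau\sigma^2/128$. It acts like one
gradient step of size $\tau=\alpha N^2$ but costs only $N$ gradients. The outer loop searches
for a large $\tau$ at which this decrease occurs.
\item An epoch uses at most $N$ gradients, $4N$ function values and $6N$ operations $\oplus$.
Each operation $\oplus$ is one exponential map together with the transport of a frame. No
logarithmic map is used.
\end{enumerate}
\end{remark}

\subsection{Convergence Analysis}

The first three lemmas concern a single epoch. We write $D=f(z)-f(z^+)$, so that
$f(x_0)-f(x_k)\le D$ for every computed $x_k$, and $\sigma$ denotes the returned value. Put
\[
Q_k=\frac1{2\alpha}\Bigl(\mu_k\norm{d_k}^2-\frac{\norm{d_{k+1}}^2}{\mu_k}\Bigr),
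\qquad h_k=\frac\alpha2\,\mu_k(1-\mu_k)\norm{g_k}^2\ge0.
\]
Expanding $\norm{d_{k+1}}^2$ gives
$Q_k=\mu_k\inner{g_k}{d_k}-\frac12\alpha\mu_k\norm{g_k}^2$. Thus \eqref{T1} reads
\begin{equation}\label{eq:T1bis}
f(x_{k+1})\le f(w_k)-\mu_k\inner{g_k}{d_k}+Q_k-h_k,
\end{equation}
or, by the definition of $a_k$,
\begin{equation}\label{eq:I}
f(x_{k+1})-f(x_k)\le Q_k-h_k-a_k.
\end{equation}

\begin{lemma}[Energy]\label{lem:energy}
Let $0\le n\le N$, and suppose that \eqref{T1} and \eqref{T2} hold for all $k<n$. Then
$f(x_k)\le f(x_0)$ and $\norm{d_k}^2\le2\alpha D$ for all $k\le n$. If $n=N$, then also
\begin{equation}\label{eq:dissipation}
\sum_{k=0}^N\frac{\norm{d_k}^2}{m_k+1}\le\frac23\,\alpha D.
\end{equation}
\end{lemma}

\begin{proof}
Let $K_k=\frac{m_k+4}{2\alpha(m_k+1)}\norm{d_k}^2$. Then $K_0=0$ and
$K_{k+1}=\norm{d_{k+1}}^2/(2\alpha\mu_k)$, so
\[
Q_k=K_k-K_{k+1}-\frac3{2\alpha}\Bigl(\frac1{m_k+1}+\frac1{m_k+3}\Bigr)\norm{d_k}^2.
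\]
By \eqref{T2}, $-a_k\le\gamma\norm{d_k}^2$, and
$\gamma=1/(16\alpha N^2)\le3/(2\alpha(m_k+3))$. Hence \eqref{eq:I} gives
\[
f(x_{k+1})+K_{k+1}\le f(x_k)+K_k-\frac{3\norm{d_k}^2}{2\alpha(m_k+1)}\qquad(k<n).
\]
Sum these inequalities. The first two claims follow from $K_k\ge\norm{d_k}^2/(2\alpha)$, and
\eqref{eq:dissipation} follows from $K_N\ge3\norm{d_N}^2/(2\alpha)$.
\end{proof}

We also need the length of $P_k$. Since $\alpha\mu_i\norm{g_i}\le\norm{d_i}+\norm{d_{i+1}}$,
\begin{equation}\label{eq:length}
\ell(P_k)\le\sum_{i=k}^{N-1}\bigl(2\norm{d_i}+\norm{d_{i+1}}\bigr)
\le3\sum_{i=k}^N\norm{d_i}.
\end{equation}

\begin{lemma}[An epoch that passes all tests]\label{lem:convex}
If \eqref{T1}, \eqref{T2} and \eqref{T3} hold for all $k<N$, then
$D\ge\tau\norm{g_{N-1}}^2/128$.
\end{lemma}

\begin{proof}
Put $e_k=f(x_k)-f(x_N)$ and $u_k=\sum_{i=k+1}^Nd_i$. Then $\Sigma P_k=u_k-\mu_kd_k$, so
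\eqref{eq:T1bis} and the definition of $b_k$ give
\begin{equation}\label{eq:II}
e_{k+1}\le Q_k-h_k-\inner{g_k}{u_k}-b_k.
\end{equation}
For $0\le k\le N$ define
\[
A_k=\frac1{(m_k+2)(m_k+3)},\qquad c_k=\frac{2A_k}{m_k+1},\qquad
W_k=\frac{c_k}{\alpha}\Bigl(\frac{m_k}4\norm{d_k}^2-\inner{d_k}{u_k}\Bigr).
\]
For $k<N$ we have $A_k+c_k=A_{k+1}=(m_k+3)c_k/2$ and $c_k/\mu_k=c_{k+1}$. Using also
$\alpha g_k=d_k-d_{k+1}/\mu_k$ and $u_k=d_{k+1}+u_{k+1}$, we find
\begin{align*}
A_{k+1}Q_k&=\frac1{4\alpha}\Bigl(m_kc_k\norm{d_k}^2-(m_k+3)c_{k+1}\norm{d_{k+1}}^2\Bigr),\\
-c_k\inner{g_k}{u_k}&=\frac1\alpha\Bigl(c_{k+1}\norm{d_{k+1}}^2
+c_{k+1}\inner{d_{k+1}}{u_{k+1}}-c_k\inner{d_k}{u_k}\Bigr).
\end{align*}
These two expressions add up to $W_k-W_{k+1}$. Adding $A_k$ times \eqref{eq:I} to $c_k$
times \eqref{eq:II} therefore yields
\[
A_{k+1}e_{k+1}-A_ke_k\le W_k-W_{k+1}-A_{k+1}h_k-A_ka_k-c_kb_k.
\]
Sum over $k<N$, noting that $W_0=W_N=e_N=0$. Of the terms $A_{k+1}h_k$ keep only
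$A_Nh_{N-1}=\alpha\norm{g_{N-1}}^2/64$. By \eqref{T2} and \eqref{T3},
\begin{equation}\label{eq:summed}
\frac\alpha{64}\norm{g_{N-1}}^2\le A_0e_0
+\gamma\sum_{k=0}^{N-1}\bigl(A_k\norm{d_k}^2+c_k\,\ell(P_k)^2\bigr).
\end{equation}
By \eqref{eq:length} and the Cauchy--Schwarz inequality,
$c_k\,\ell(P_k)^2\le18A_k\sum_{i=k}^N\norm{d_i}^2$. Moreover
$\sum_{k=0}^iA_k\le1/(m_i+2)$, because this sum telescopes. By \eqref{eq:dissipation}, the
sum in \eqref{eq:summed} is thus at most
\[
19\sum_{i=0}^N\frac{\norm{d_i}^2}{m_i+2}\le13\,\alpha D.
\]
Since $A_0e_0\le D/N^2$ and $\gamma\alpha=1/(16N^2)$, the right side of \eqref{eq:summed} is
at most $2D/N^2$.
\end{proof}

\begin{lemma}[Descent over an epoch]\label{lem:epoch}
Let $q\in\{1,2,3\}$ and let $\nabla^qf$ be $L_q$-Lipschitz. If an epoch is not rejected and
\begin{equation}\label{eq:safe}
32\,L_q\,\tau^q\sigma^{q-1}\le1,
\end{equation}
then $D\ge\tau\sigma^2/128$.
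\end{lemma}

\begin{proof}
If there is no witness, apply Lemma~\ref{lem:convex} and $\sigma\le\norm{g_{N-1}}$.
Otherwise let $(w,P)$ be the witness, and put $\ell=\ell(P)$ and $r=\tau\sigma$.

If the witness comes from \eqref{T2} at index $k$, then $w\oplus P=x_k$ and
$\ell\le\norm{d_k}$, and Lemma~\ref{lem:energy} applies with $n=k$. If it comes from
\eqref{T3}, then $w\oplus P=x_N$ and $\ell\le3\sum_{i=1}^N\norm{d_i}$, and
Lemma~\ref{lem:energy} applies with $n=N$. In both cases
\begin{equation}\label{eq:witness}
f(w\oplus P)\le f(z),\qquad \gamma\ell^2\le\gamma\cdot9N^2\cdot2\alpha D=\tfrac98D.
\end{equation}
We claim that
\begin{equation}\label{eq:key}
3D\ge\gamma r^2-L_qr^{q+1}.
\end{equation}
If $\ell>r$, this follows from \eqref{eq:witness}. If $\ell\le r$, the two dilations with
$R=r/\ell$ were evaluated. Lemma~\ref{lem:dilation} and \eqref{eq:witness} then give
\[
-D\le-\gamma(r^2-\ell^2)+L_qr^{q+1}\le-\gamma r^2+\tfrac98D+L_qr^{q+1},
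\]
which again implies \eqref{eq:key}.

Finally, $\gamma r^2=\tau\sigma^2/16$, while \eqref{eq:safe} gives
$L_qr^{q+1}\le\tau\sigma^2/32$. Hence $D\ge\tau\sigma^2/96$.
\end{proof}

We now count the work of the outer loop. Fix $J\ge1$. Let $\mathcal F$ and $\mathcal G$ be
the sets of fast and of growing epochs $j<J$. Let $\mathcal G_1$ consist of those
$j\in\mathcal G$ for which a later member of $\mathcal G$ has the same pair $(\alpha,N)$,
and let $\mathcal G_0=\mathcal G\setminus\mathcal G_1$. For a set $\mathcal A$ of epochs,
write $N(\mathcal A)=\sum_{j\in\mathcal A}N_j$. Put
\[
\omega_q=\frac{3q+1}{2q},\qquad\text{so that}\qquad
\omega_1=2,\quad\omega_2=\tfrac74,\quad\omega_3=\tfrac53.
\]

\begin{lemma}[Counting]\label{lem:count}
Let Assumption~\ref{ass:lip} hold, let $q\in\{1,2,3\}$, and let $\nabla^qf$ be
$L_q$-Lipschitz.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=2em]
\item $\sum_{j=1}^JN_j\le1+\log_2(\eta\bar L)+3N(\mathcal G)+N(\mathcal F)$.
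\item Every $j\in\mathcal G_1$ satisfies
$N_j\le1450\,\bar L^{1/2}L_q^{1/(2q)}\sigma_j^{-\omega_q}D_j$.
\item If $\tau_j\le\bar\tau$ for all $j\in\mathcal G_0$, then
$N(\mathcal G_0)\le7(\bar\tau\bar L)^{1/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\mathcal B$ and $\mathcal U$ be the sets of rejected and of unsuccessful epochs
$j<J$. Summing $N_{j+1}-N_j$ over $j<J$ gives
\[
N_J+N(\mathcal B)+\tfrac12N(\mathcal U)=1+|\mathcal B|+N(\mathcal G).
\]
As $N_J\ge1$ and $N(\mathcal B)\ge|\mathcal B|$, we get
$\frac12N(\mathcal U)\le N(\mathcal G)$. Add
$\frac12N(\mathcal U)+N(\mathcal G)+N(\mathcal F)$ to both sides of the identity and use
\eqref{eq:alpha}.

(b) Let $j'>j$ be a growing epoch with the same pair $(\alpha,N)$ as $j$. The step-size
never increases, so no epoch between them is rejected. The horizon passes from
$N_{j+1}=2N_j$ to $N_{j'}=N_j$ by factors $\frac12$, $1$ and $2$. Hence some epoch $i$ with
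$j<i<j'$ is unsuccessful and has $N_i=2N_j$. By Lemma~\ref{lem:epoch}, it violates
\eqref{eq:safe}. Since $\tau_i=4\tau_j$ and $\sigma_i\le\sigma_j$, this gives
$1/\tau_j\le128(L_q\sigma_j^{q-1})^{1/q}$. Also $\tau_j\le128D_j/\sigma_j^2$, because $j$ is
growing. Therefore
\[
N_j=\frac{\tau_j}{\sqrt{\alpha_j\tau_j}}
\le\frac{128D_j}{\sigma_j^2}\,(128\bar L)^{1/2}\bigl(L_q\sigma_j^{q-1}\bigr)^{1/(2q)},
\]
and $128^{3/2}<1450$.

(c) The members of $\mathcal G_0$ with a given step-size $\alpha$ have distinct horizons.
These are powers of two not exceeding $(\bar\tau/\alpha)^{1/2}$, so their sum is at most
$2(\bar\tau/\alpha)^{1/2}$. The values of $1/\alpha$ form a geometric sequence of ratio $2$
bounded by $\bar L$, and $2/(1-2^{-1/2})<7$.
\end{proof}

For $0<\eps<\sigma_0$, let $S(\eps)$ be the sum of the horizons $N_j$ up to and including
the first epoch with $\sigma_j\le\eps$. By Remark~\ref{rem:cost}, RIG-DR finds an
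$\eps$-stationary point with at most $S(\eps)$ gradients and $4S(\eps)$ function values. For
$\eps\ge\sigma_0$ the initial point is already $\eps$-stationary.

\begin{theorem}[Iteration complexity]\label{thm:main}
Let $\M$ be any connected complete Riemannian manifold, let Assumptions~\ref{ass:lip}
and~\ref{ass:low} hold, and let $\eta>0$. Put $\Delta=f(z_1)-f_*$ and
$\bar L=\max\{2L,1/\eta\}$. For every $q\in\{1,2,3\}$ such that $\nabla^qf$ is
$L_q$-Lipschitz, and every $\eps\in(0,\sigma_0)$,
\begin{equation}\label{eq:main}
S(\eps)\le4350\,\frac{\Delta\,\bar L^{1/2}L_q^{1/(2q)}}{\eps^{\omega_q}}
+261\,\frac{(\Delta\bar L)^{1/2}}{\eps}+\log_2(\eta\bar L)+1.
\end{equation}
In particular, for $q=3$ the leading term is
$4350\,\Delta\bar L^{1/2}L_3^{1/6}\eps^{-5/3}$.
\end{theorem}

\begin{proof}
Take any $J$ with $\sigma_{J-1}>\eps$. The decreases $D_j$ are nonnegative and their sum is
at most $\Delta$. So Lemma~\ref{lem:count}(b) gives
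\[
N(\mathcal G_1)\le1450\,\Delta\bar L^{1/2}L_q^{1/(2q)}\eps^{-\omega_q}.
\]
Every $j\in\mathcal F\cup\mathcal G$ has $\tau_j\le128\Delta/\sigma_j^2$. By
Lemma~\ref{lem:count}(c), $N(\mathcal G_0)\le7(128\Delta\bar L)^{1/2}/\eps$. The numbers
$\sigma_j$ with $j\in\mathcal F$ exceed $\eps$, and each is at most half of the previous
one. Hence
\[
N(\mathcal F)\le(128\Delta\bar L)^{1/2}\sum_{j\in\mathcal F}\frac1{\sigma_j}
\le\frac{2(128\Delta\bar L)^{1/2}}{\eps}.
\]
Since $23\sqrt{128}<261$, Lemma~\ref{lem:count}(a) bounds $\sum_{j\le J}N_j$ by the right
side of \eqref{eq:main}. In particular there is a largest such $J$. It is the first epoch
with $\sigma_J\le\eps$.
\end{proof}

\begin{remark}[Optimality]\label{rem:optimal}
The main theorem of \cite{zhou} contains the following statement. There is an absolute $c>0$
such that, for $q\in\{2,3\}$, positive $\Delta,L_1,\dots,L_q$ and all sufficiently small
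$\eps$, every deterministic first-order method needs at least
$c\,\Delta L_1^{1/2}L_q^{1/(2q)}\eps^{-\omega_q}$ queries on some function on a Euclidean
space with these constants. For $\eta\ge1/(2L)$, the leading term of \eqref{eq:main} matches
this up to an absolute factor. Thus the worst case over all complete manifolds has the same
order as the worst case over Euclidean spaces. The order $\eps^{-5/3}$ remains necessary for
randomized methods, even if the derivatives up to any fixed order $p\ge3$ are all
$1$-Lipschitz \cite[Theorem~2.1]{zhang}.

The constants $L_q$ of a given function do, of course, depend on the metric. By
``curvature-free'' we mean, as in \cite{cb}, that the manifold enters in no other way.
\end{remark}

\begin{theorem}[Cluster points are critical]\label{thm:cluster}
Under Assumptions~\ref{ass:lip} and~\ref{ass:low}, and for any $\eta>0$, we have
$\sum_j\norm{g(z_j)}^2<\infty$. Hence every cluster point in $\M$ of the restart points
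$z_j$ is critical.
\end{theorem}

\begin{proof}
By \eqref{eq:first} and \eqref{eq:alpha}, $\norm{g(z_j)}^2\le\frac{32}7\bar LD_j$ for all
but finitely many $j$. The $D_j$ are summable and $\grad f$ is continuous.
\end{proof}

The method also adapts, without being told, to a \L ojasiewicz inequality.

\begin{theorem}[Complexity under a \L ojasiewicz inequality]\label{thm:loj}
In the setting of Theorem~\ref{thm:main}, suppose that for some $\Lambda>0$ and
$\beta\in(0,2]$,
\begin{equation}\label{eq:loj}
f(x)-f_*\le\Lambda\norm{\grad f(x)}^\beta\qquad(x\in\M).
\end{equation}
Put $\rho_i=2^{-i}\sigma_0$ and $I=\lceil\log_2(\sigma_0/\eps)\rceil$. Then, with an
absolute constant $C$,
\[
S(\eps)\le\log_2(\eta\bar L)+C\sum_{i=1}^I\Bigl(1+(\Lambda\bar L)^{1/2}\rho_i^{\beta/2-1}
+\Lambda\bar L^{1/2}L_q^{1/(2q)}\rho_i^{\beta-\omega_q}\Bigr).
\]
\end{theorem}

\begin{proof}
The norm $\sigma_j$ is attained at a point where $f$ was evaluated, and $z_{j+1}$ is the
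best such point. So \eqref{eq:loj} gives
\begin{equation}\label{eq:gap}
f(z_{j+1})-f_*\le\Lambda\sigma_j^\beta\qquad(j\ge0).
\end{equation}
Let $J$ be the first epoch with $\sigma_J\le\eps$. Say that epoch $j<J$ has \emph{level} $i$
if $\rho_i<\sigma_j\le2\rho_i$. All levels lie in $\{1,\dots,I\}$.

A growing epoch of level $i$ has $\sigma_{j-1}<2\sigma_j\le4\rho_i$. By \eqref{eq:gap},
applied just before the first of them, the growing epochs of level $i$ together decrease $f$
by at most $16\Lambda\rho_i^\beta$. Lemma~\ref{lem:count}(b) yields
\[
N(\mathcal G_1)\le16\cdot1450\,\Lambda\bar L^{1/2}L_q^{1/(2q)}
\sum_{i=1}^I\rho_i^{\beta-\omega_q}.
\]
Every growing epoch also satisfies
$\tau_j\sigma_j^2/128\le D_j\le\Lambda\sigma_{j-1}^\beta\le4\Lambda\sigma_j^\beta$, that is,
\begin{equation}\label{eq:taubound}
\tau_j\le512\,\Lambda\sigma_j^{\beta-2}.
\end{equation}
Since $\beta\le2$, Lemma~\ref{lem:count}(c) gives
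$N(\mathcal G_0)\le7(512\Lambda\bar L)^{1/2}\rho_I^{\beta/2-1}$.

Each level $i$ contains at most one fast epoch $j$. Its horizon is either $1$ or twice the
horizon of an earlier growing epoch $j'$, and then $\sigma_{j'}\ge\sigma_j>\rho_i$. By
\eqref{eq:taubound}, $N_j\le1+2(512\Lambda\bar L)^{1/2}\rho_i^{\beta/2-1}$. Insert these
three bounds into Lemma~\ref{lem:count}(a).
\end{proof}

\begin{corollary}[Accelerated rates]\label{cor:pl}
Let Assumptions~\ref{ass:lip} and~\ref{ass:low} hold, and let $0<\eps<\sigma_0$.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=2em]
\item Suppose that \eqref{eq:loj} holds with $\beta<2$ and that $\nabla^3f$ is Lipschitz.
Then $S(\eps)=O(\eps^{-\max\{5/3-\beta,\,1-\beta/2\}})$ as $\eps\to0$. For $\beta\ge4/3$
this is $O(\eps^{\beta/2-1})$.
\item Suppose that the PL inequality $\norm{\grad f}^2\ge2\lambda(f-f_*)$ holds with
$\lambda>0$, and put $\kappa=\bar L/\lambda$. After the epochs counted in $S(\eps)$, the
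objective gap is at most $\eps^2/(2\lambda)$, and
\[
S(\eps)\le\log_2(\eta\bar L)+C\kappa\log_2\frac{2\sigma_0}\eps.
\]
If in addition $\nabla^qf$ is $L_q$-Lipschitz for $q=2$ or $q=3$, then
\[
S(\eps)\le\log_2(\eta\bar L)+C\sqrt\kappa\,\log_2\frac{2\sigma_0}\eps
+C\,\frac{\bar L^{1/2}(L_q\sigma_0^{q-1})^{1/(2q)}}{\lambda}.
\]
In both bounds $C$ is an absolute constant.
\end{enumerate}
\end{corollary}

\begin{proof}
For (a), take $q=3$ in Theorem~\ref{thm:loj} and sum the geometric series, using
$\rho_I>\eps/2$. Terms of order $I$ are absorbed because $1-\beta/2>0$.

For (b), take $\beta=2$ and $\Lambda=1/(2\lambda)$. The gap bound is \eqref{eq:gap}. By
\eqref{eq:descent}, $2\lambda\Delta\le\sigma_0^2\le2L\Delta$, so $\kappa\ge1$. For $q=1$,
each summand in Theorem~\ref{thm:loj} is $O(\kappa)$. For $q\ge2$, the first two terms of
each summand are $O(\sqrt\kappa)$. The third terms form a convergent geometric series,
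because $2-\omega_q=(q-1)/(2q)\ge1/4$.
\end{proof}

\section{General Retractions and Vector Transports}\label{sec:retraction}

Implementations often replace the exponential map by a cheaper retraction, as the Stiefel
experiments of \cite{jna} do. On a compact manifold this affects only the constants.

Let $\Retr:T\M\to\M$ be smooth, with $\Retr_x(0)=x$ and $\mathrm D\Retr_x(0)=\mathrm{id}$.
Let $\mathcal T_v:T_x\M\to T_{\Retr_x(v)}\M$ be linear isometries that depend smoothly on
$v\in T\M$, with $\mathcal T_0=\mathrm{id}$. In this section we redefine
\begin{equation}\label{eq:newplus}
(x,U)\oplus v=\bigl(\Retr_x(Uv),\,\mathcal T_{Uv}U\bigr).
\end{equation}
The algorithms and the formulas in \eqref{T1}--\eqref{T3} are unchanged.

\begin{theorem}[Complexity with retractions]\label{thm:retraction}
Let $\M$ be compact, let $f\in C^4(\M)$ and $\eta>0$, and run RIG-DR with
\eqref{eq:newplus}. There are finite constants $L'$ and $L_3'$, depending only on $\M$, $f$,
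$\Retr$, $\mathcal T$ and $\eta$, such that Theorems~\ref{thm:main}, \ref{thm:cluster}
and~\ref{thm:loj} hold for $q=3$ with $L',L_3'$ in place of $L,L_3$. In particular,
$S(\eps)=O(\eps^{-5/3})$.
\end{theorem}

\begin{proof}
Section~\ref{sec:algorithm} used geometry in three places: inequality \eqref{eq:descent},
Lemma~\ref{lem:dilation}, and identity \eqref{eq:reverse}. We treat them in turn. The set
$Z$ of framed points is a compact manifold, $\oplus$ is smooth, $z\oplus0=z$, and $g(z)$ is
the gradient of $v\mapsto f(z\oplus v)$ at $0$. Below, $C$ denotes constants with the
dependence allowed in the statement.

\emph{Descent.} Inequality \eqref{eq:descent} holds with some constant $L'$, by the argument
of \cite{bac}. For $\norm v\le1$ use Taylor's theorem and compactness, and for $\norm v>1$
use the boundedness of $f$ and $g$. This gives \eqref{eq:alpha}.

\emph{Expansion.} Embed $Z$ in some $\R^p$. Using a tubular neighbourhood and a cutoff,
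extend $f$ to a compactly supported $C^4$ function on $\R^p$. Likewise extend
$(z\oplus v)-z$ to a smooth map $\Psi(z,v)$ on $\R^p\times E$ that has compact support in
$z$ and satisfies $\Psi(\cdot,0)=0$. For $\norm v\le1$, the derivatives of $\Psi$ of order
at most four are bounded, and those taken in $z$ alone are bounded by $C\norm v$.

By rescaling $s$, it suffices to consider a path $P=(v_1,\dots,v_n)$ with $\ell(P)=1$. For
$|s|\le1$ let
\[
y_0(s)=z,\qquad y_i(s)=y_{i-1}(s)+\Psi(y_{i-1}(s),sv_i).
\]
We show by induction on $j=1,\dots,4$ that $\norm{y_i^{(j)}(s)}\le C$, uniformly in $i$,
$n$, $z$ and $P$. In the chain rule for the $j$th derivative of $\Psi(y_{i-1}(s),sv_i)$,
every term has a factor bounded by $C\norm{v_i}$. It comes either from a differentiation in
$v$ or from the bound on derivatives in $z$ alone. Only one term contains $y_{i-1}^{(j)}$,
and it does so linearly. The induction hypothesis therefore gives
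\[
\norm{y_i^{(j)}}\le(1+C\norm{v_i})\norm{y_{i-1}^{(j)}}+C\norm{v_i}.
\]
Since $y_0^{(j)}=0$ and $\sum_i\norm{v_i}=1$, we get $\norm{y_i^{(j)}}\le Ce^C$, which
completes the induction.

Hence $F(s)=f(z\oplus sP)$ has four uniformly bounded derivatives on $[-1,1]$. Its cubic
Taylor polynomial $\pi$ at $0$ satisfies $|F(s)-\pi(s)|\le Cs^4$ there. The same bound holds
for $|s|>1$, because $F$ and the coefficients of $\pi$ are bounded. Also
$y_n'(0)=\partial_v\Psi(z,0)\,\Sigma P$, so $\pi'(0)=\inner{g(z)}{\Sigma P}$. Thus the
conclusion of Lemma~\ref{lem:expansion} holds for $q=3$ with a finite constant, and so does
that of Lemma~\ref{lem:dilation}.

\emph{Reversal.} Identity \eqref{eq:reverse} may now fail. It was needed only to prove
\eqref{eq:key} when \eqref{T2} fails at an index $k$ and $\ell=\norm{\mu_kd_k}\le r$. In
that case $k\ge1$, since $d_0=0$.

For $z=(x,U)$, the base point of $(z\oplus v)\oplus(-v)$ is a smooth function of $v$, with
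value $x$ and differential $U-U=0$ at $v=0$. By compactness, its distance from $x$ is at most
$C\norm v^2$ for all $v$. So $\xi:=f(w_k\oplus(-\mu_kd_k))-f(x_k)$ satisfies
\[
\xi\le C\bigl(\norm{g(x_k)}\,\ell^2+\ell^4\bigr).
\]
The base points of $w_{k-1}$ and $x_k$ are at distance at most $C\alpha\norm{g_{k-1}}$, and
$\alpha\le\eta$. Thus $\norm{g(x_k)}\le C\norm{g_{k-1}}$. By Lemma~\ref{lem:energy},
$\alpha\norm{g_{k-1}}\le\norm{d_{k-1}}+4\norm{d_k}\le5(2\alpha D)^{1/2}$. With
\eqref{eq:alpha}, this gives $\norm{g(x_k)}\le C\sqrt D$. Therefore, for $R=r/\ell$,
\[
R^2\xi\le C\sqrt D\,r^2+Cr^4\le\tfrac12D+Cr^4.
\]
The path $P=(-\mu_kd_k)$ has $f(w_k\oplus P)=f(x_k)+\xi$ and $B(w_k,P)=a_k+\xi$.
Lemma~\ref{lem:energy} still gives $f(x_k)\le f(x_0)$ and $\gamma\ell^2\le\frac98D$. By the
dilation lemma,
\[
-D\le(R^2-1)a_k+R^2\xi+Cr^4\le-\gamma r^2+\tfrac98D+\tfrac12D+Cr^4.
\]
As $1+\frac98+\frac12<3$, inequality \eqref{eq:key} holds for $q=3$ with a suitable constant
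$L_3'$. The remaining proofs are unchanged.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Restarted inertia attains the optimal Euclidean rates for finding stationary points, down to
$O(\eps^{-5/3})$, on every complete Riemannian manifold and without knowledge of any problem
constant. The inertial estimates involve only the steps as written in a parallel frame, and a
failure of convexity is exploited by dilating those same steps. At no point must two
different paths between the same points be compared, which is why curvature does not appear.
The results are theoretical. We count function and gradient evaluations, not the arithmetic
cost of transporting a frame. The constants have not been optimized, and we report no
numerical experiments.

\medskip
\noindent\textbf{Future research.} We leave open whether the frame can be replaced by a
bounded number of transported vectors, whether smoothness of $f$ along single geodesics
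suffices, and whether a perturbed version of RIG-DR finds second-order critical points with a
curvature-free bound.

\end{document}
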